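# Block MM with Eigenvector and Polar Updates under Linear Perturbations: Generic Convergence and Persistent Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Majorization-Minimization (MM) on Grassmann and Stiefel manifolds often reduces to a cycle of eigenvector or polar factor computations. Its known guarantees for many blocks rest on uniqueness or spectral gap hypotheses, or on added regularization. We determine the manifolds on which a generic linear perturbation of the cost can replace these hypotheses. The cost is assumed semialgebraic, continuously differentiable and concave in each manifold block, and the surrogates are tangent planes. For any number of real Grassmann blocks and almost every perturbation, the iterates converge to a stationary point from every initialization, however ties are broken. Convex blocks with nonsmooth penalties and strongly convex surrogates may be added if the iterates are bounded. The same statement is false on every complex Grassmannian. There is a quadratic cost with six blocks such that, for every small perturbation, some run has a unique minimizer at each step and approaches a cycle of non-stationary points. For lines in $\mathbb C^2$, six is the smallest number of blocks for which generic convergence can fail. We also classify all real and complex Stiefel manifolds.

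## I. Introduction

Block MM minimizes a cost by visiting its blocks of variables cyclically and minimizing a tight upper bound in each one [2]. When a block is a subspace or an orthonormal frame, the usual bound is linear in the projector or in the frame. The update is then a dominant eigenspace or a polar factor [3]. Alternating forms of Principal Component Analysis (PCA), Tucker approximation and generalized Procrustes analysis are of this kind.

The difficulty is that eigenvalues may coincide in the limit, so that a block moves a long way without lowering the cost. Powell showed that three Euclidean blocks can cycle in this manner around non-stationary points [4], and convergence theorems exclude the phenomenon by assumption. Lopez and Riba [1] study one Grassmann block and one convex block, assuming unique minimizers and geodesically quasiconvex surrogates. They regard two blocks as representative of the general case, and ask about other manifolds and about rates.

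Other analyses have similar restrictions. Peng and Vidal [5] extend the classical uniqueness-based theory to manifolds. Li, Balzano, Needell and Lyu [6] obtain stationarity of limit points for two blocks, and for more blocks when the surrogates penalize the step. For Tucker approximation, Xu [7] and Li, Wang and Yang [8] require spectral gaps at a limit point, and the latter treat real and complex data alike. Unique minimizers along a run do not suffice for convergence [9], and unregularized polar updates can oscillate on special data [10]. Proximal terms restore convergence [10], [11], but they change the algorithm.

One may expect all such failures to be accidents of the data. Indeed, almost every linear perturbation of a semialgebraic problem has finitely many, well-behaved critical points [12]. We ask whether such a perturbation also makes the unmodified algorithm converge, for any number of blocks. For continuously differentiable semialgebraic costs that are concave in each block, we settle this question on every Grassmann and Stiefel manifold:

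- The answer is **yes** for real Grassmannians, orthogonal and unitary groups, and real frames of $N-1$ vectors in $\mathbb R^N$. The rate is linear if the cost is twice continuously differentiable.
- The answer is **no** for complex Grassmannians and all other Stiefel manifolds. Six blocks and a quadratic cost produce cycles that survive every small perturbation. The initialization leading to the cycle depends on the perturbation.

On complex Grassmannians, generic convergence does hold with at most three blocks, and with at most five for lines in $\mathbb C^2$. Thus, without a uniqueness hypothesis, both the number of blocks and the scalar field matter.

The dividing line is whether each set of tied minimizers has dimension at most half the codimension of the tie. This is a real analogue of the semismallness condition of algebraic geometry [13]. The two kinds of Grassmannian fall on opposite sides because a double eigenvalue has codimension two over $\mathbb R$ and three over $\mathbb C$ [14], while the tied minimizers form a circle and a two-sphere, respectively.

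## II. Mathematical Preliminaries and Definitions

All dimensions are real, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$.

### A. Manifolds and their linear subproblems

*1) Grassmann and Stiefel manifolds:* Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. For $1\le D<N$, we identify $\mathrm{Gr}_{\mathbb F}(N,D)$ with the rank-$D$ orthogonal projectors in the space $\mathbb E$ of self-adjoint $N\times N$ matrices. For $1\le D\le N$, the manifold $\mathrm{St}_{\mathbb F}(N,D)$ consists of the matrices with orthonormal columns in $\mathbb E=\mathbb F^{N\times D}$. For any such manifold $K$ and any $H\in\mathbb E$, let
$$\operatorname{Top}(H)=\arg\max_{a\in K}\langle H,a\rangle .$$
This is the set of dominant eigenspaces or of polar factors of $H$. We call $H$ *tied* if this set has more than one element.

*2) Excess of a manifold:* On a Grassmannian, $H$ is tied when $\lambda_D(H)=\lambda_{D+1}(H)$. Suppose that this eigenvalue occurs $k\ge1$ times among the largest $D$ eigenvalues and $l\ge 1$ times among the others. Then $\operatorname{Top}(H)\cong\mathrm{Gr}_{\mathbb F}(k+l,k)$. On a Stiefel manifold, $H$ is tied when it has rank $D-k$ with $k\ge1$. Then $\operatorname{Top}(H)\cong\mathrm{St}_{\mathbb F}(N-D+k,k)$.

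Let $c$ be the codimension of the matrices of a given type, and let $e=\dim\operatorname{Top}(H)$. The standard counts for repeated eigenvalues and prescribed rank give:

| $K$ | $c$ | $e$ | $2e-c$ |
|---|---|---|---|
| $\mathrm{Gr}_{\mathbb R}$ | $\frac12(k+l)(k+l+1)-1$ | $kl$ | $1-\frac12\big((k-l)^2+k+l\big)$ |
| $\mathrm{Gr}_{\mathbb C}$ | $(k+l)^2-1$ | $2kl$ | $1-(k-l)^2$ |
| $\mathrm{St}_{\mathbb R}$ | $k(N-D+k)$ | $c-\frac12k(k+1)$ | $k(N-D-1)$ |
| $\mathrm{St}_{\mathbb C}$ | $2k(N-D+k)$ | $c-k^2$ | $2k(N-D)$ |

The *excess* $\operatorname{ex}(K)$ is the largest value of $2e-c$ over all types. It is nonpositive exactly for
$$\mathrm{Gr}_{\mathbb R}(N,D),\quad \mathrm{St}_{\mathbb R}(N,N),\quad \mathrm{St}_{\mathbb R}(N,N-1),\quad \mathrm{St}_{\mathbb C}(N,N),\tag{1}$$
and it equals $1$ for complex Grassmannians. Define
$$\begin{aligned}
\mathcal G&=\{(H,a):a\in\operatorname{Top}(H)\},\\
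\mathcal G'&=\{(H,a)\in\mathcal G:H\text{ is tied}\},\\
\mathcal J&=\{(H,a,b):a,b\in\operatorname{Top}(H),\ a\ne b\}.
\end{aligned}$$
Every row of the table has $e\le c-1$. Hence, with $n=\dim\mathbb E$,
$$\dim\mathcal G\le n,\qquad \dim\mathcal G'\le n-1,\qquad \dim\mathcal J\le n+\operatorname{ex}(K).\tag{2}$$

*3) Spheres of maximizers:* Each manifold of positive excess has a tie near which its linear subproblem reduces to that of a sphere.

**Lemma 1.** *Let $K$ be a Grassmann or Stiefel manifold not listed in (1). There are a subspace $L\subset\mathbb E$ of dimension at least three, with unit sphere $\mathbb S$, matrices $H_\circ,a_\circ\perp L$ and a number $\rho>0$ with the following property. For $H$ near $H_\circ$,*
$$\operatorname{Top}(H)=\Big\{\chi(H,z):z\in\arg\max_{z'\in\mathbb S}\langle\eta(H),z'\rangle\Big\},\tag{3}$$
*where $\eta$ and $\chi$ are smooth maps into $L$ and $K$. For small $h\in L$, they satisfy $\eta(H_\circ+h)=h$ and $\chi(H_\circ+h,z)=a_\circ+\rho z$.*

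*Proof.* For a complex Grassmannian, take
$$H_\circ=\operatorname{diag}(I_{D-1},0_2,-I_{N-D-1}),\qquad a_\circ=\operatorname{diag}(I_{D-1},\tfrac12I_2,0),\qquad \rho=1/\sqrt2 .$$
Let $L$ consist of the traceless Hermitian matrices supported on the middle block. The spectral subspaces of the three eigenvalue clusters depend smoothly on $H$. Thus there is a smooth unitary $U(H)$, equal to $I$ for block diagonal $H$, such that $U^*HU$ is block diagonal. Let $\eta(H)$ be the traceless part of its middle block, and set $\chi(H,z)=U(a_\circ+\rho z)U^*$.

For a Stiefel manifold, take $H_\circ=a_\circ=\operatorname{diag}(I_{D-1},0)$ and $\rho=1$. Let $L\cong\mathbb F^{N-D+1}$ be the lower right block, whose dimension is at least three by the assumption on $K$. The singular subspaces provide smooth unitary matrices $U,V$ over $\mathbb F$, equal to $I$ for block diagonal $H$, with $U^*HV=\operatorname{diag}(A,\eta(H))$ and $A$ near $I$. Set $\chi(H,z)=U\operatorname{diag}(Q,z)V^*$, where $Q$ is the polar factor of $A$. ∎

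### B. Algebraic and dynamical tools

*1) Semialgebraic dimension:* Semialgebraic maps do not increase dimension. If such a map takes a set of dimension at most $n$ into $\mathbb R^n$, almost all its fibers are finite [15]. The graph of the subdifferential of a convex semialgebraic function on $\mathbb R^n$ has dimension at most $n$, since monotonicity makes Minty's map $(H,a)\mapsto H+a$ injective on it.

*2) Differentials:* Let $\Bbbk\subset\mathbb R$ be a countable field, and let $d:\mathbb R\to\Omega_{\mathbb R/\Bbbk}$ be the universal derivation. Its target is a real vector space. Numbers that are algebraically independent over $\Bbbk$ have linearly independent differentials. If $u$ is algebraic over $\Bbbk(v_1,\dots,v_p)$, then $du$ lies in the span of the $dv_i$ [16, Ch. 16]. This applies when $u$ is the value at $(v_1,\dots,v_p)$ of a semialgebraic function defined over $\Bbbk$.

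*3) Periodic recurrences:* We use the following instance of the Lyapunov–Perron method.

**Lemma 2.** *Let $E_t:(\mathbb R^p)^6\to\mathbb R^p$ be smooth near zero and $12$-periodic in $t$, with $E_t(0)=0$ and linear part $\sum_{s=0}^5A_{t,s}u_{t-s}$. On $12$-periodic sequences, define the matrix polynomial*
$$(M(y)v)_t=\sum_{s=0}^5y^sA_{t,s}v_{t-s}.$$
*Suppose that $\det M\not\equiv0$, and that $M(y_*)v=0$ for some $y_*>1$ and real $v$. For every small $\epsilon>0$, the equations $E_t(u_t,\dots,u_{t-5})=0$, $t\ge0$, have a solution with*
$$\|u_t-\epsilon y_*^{-t}v_t\|\le C\epsilon^2y_*^{-t},\qquad t\ge-5,$$
*where $C$ does not depend on $\epsilon$ or $t$.*

*Proof.* Choose $y_1\in(y_*,y_*^2)$ such that $\det M$ has no zero of modulus $y_1$. Equip two-sided sequences with the norm $\sup_ty_1^t\|w_t\|$. After removing the weight and grouping twelve steps, the linear part $\mathcal L$ becomes a convolution whose symbols are similar to the matrices $M(y_1e^{i\theta})$. The inverse symbol is smooth, so $\mathcal L$ has a bounded inverse.

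Write $u_t=\epsilon y_*^{-t}v_t+w_t$. It suffices to solve
$$w=-\mathcal L^{-1}\big[\mathbf 1_{t\ge0}\,(E(u)-\mathcal Lu)\big].$$
On the ball $\|w\|\le\epsilon$, we have $u_t=O(\epsilon y_*^{-t})$ for $t\ge-5$. The right side therefore has norm $O(\epsilon^2)$ and Lipschitz constant $O(\epsilon)$. The contraction principle gives the solution. ∎

## III. Convergence and Cycling of Block MM under Linear Perturbations

Consider $m\ge2$ blocks and the problem
$$\min_{x\in K_0\times\dots\times K_{m-1}}F_T(x),\qquad F_T(x)=f(x)+\sum_j\big(h_j(x_j)-\langle T_j,x_j\rangle\big),\tag{4}$$
where $K_j$ lies in a Euclidean space $\mathbb E_j$ and $T_j\in\mathbb E_j$ is the perturbation. There are two types of block:

- In a *manifold block*, $K_j$ is a Grassmann or Stiefel manifold and $h_j=0$.
- In a *convex block*, $K_j$ is closed, convex and semialgebraic. The function $h_j$ is convex, continuous and semialgebraic on $K_j$, and equals $+\infty$ elsewhere.

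A point is *stationary* if the Riemannian gradient of $F_T$ vanishes in each manifold block and $T_j-\nabla_jf(x)\in\partial h_j(x_j)$ in each convex block.

Step $t$ obtains $x^t$ from $x^{t-1}$ by updating block $j=t\bmod m$. We make the following assumptions.

**(A1)** The function $f$ is semialgebraic and $C^1$ on a product of open convex sets $O_j\supset K_j$.

**(A2)** In each manifold block, $f$ is concave on $O_j$ whenever the other blocks are feasible. Its surrogate is the tangent plane, so that
$$x_j^t\in\operatorname{Top}\big(T_j-\nabla_jf(x^{t-1})\big).\tag{5}$$

**(A3)** In each convex block, $x_j^t$ minimizes $g_j(\cdot\,|\,x^{t-1})+h_j-\langle T_j,\cdot\rangle$. The surrogate $g_j(a\,|\,x)$ is jointly continuous, and it is differentiable and strongly convex in $a$. It majorizes $f$ in block $j$ and agrees with it in value and gradient at $a=x_j$.

A *run* is any sequence obeying these rules, with any initialization and any choices in (5). If $f$ is affine in a manifold block, then (5) is exact block minimization.

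**Theorem 1.** *Assume (A1)–(A3) and one of the following:*

1. *All manifold blocks belong to the list (1), and $m$ is arbitrary.*
2. *$m=2$.*
3. *$m=3$, and all manifold blocks are real or complex Grassmannians.*
4. *$m\le5$, and every block is $\mathrm{Gr}_{\mathbb C}(2,1)$.*

*Then, for Lebesgue almost every $T$, every bounded run converges to a stationary point of (4).*

*Proof.* We pass to limiting sequences on which the cost is constant, and show that generically no block can move along them. Put $n=\sum_j\dim\mathbb E_j$. For a convex block, let $\mathcal G_j=\{(H,a):H\in\partial h_j(a)\}$.

*Step 1: limit chains.* Take a bounded run and multiples $t_k\to\infty$ of $m$. By diagonal extraction, we may assume that $x^{t_k+t}\to\bar x^t$ for every $t\in\mathbb Z$. We call $(\bar x^t)$ a *limit chain*, and call $t$ a *jump* if $\bar x^t\ne\bar x^{t-1}$. The cost is nonincreasing along the run, so it is constant along the chain.

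Let $j=t\bmod m$, and let $\psi$ be the surrogate of $F_T$ in block $j$ built at $\bar x^{t-1}$. By continuity, $\bar x_j^t$ minimizes $\psi$. All inequalities in
$$F_T(\bar x^t)\le\psi(\bar x_j^t)\le\psi(\bar x_j^{t-1})=F_T(\bar x^{t-1})$$
are equalities, so $\bar x_j^{t-1}$ also minimizes $\psi$. In a convex block, strong convexity excludes a jump, and optimality gives $(T_j-\nabla_jf(\bar x^t),\bar x_j^t)\in\mathcal G_j$.

In a manifold block, the tangent plane minus $f$ is nonnegative on $O_j$ and vanishes at $\bar x_j^t$. Its gradient there is zero. Consequently,
$$H_t:=T_j-\nabla_jf(\bar x^{t-1})=T_j-\nabla_jf(\bar x^t),\qquad \bar x_j^{t-1},\bar x_j^t\in\operatorname{Top}(H_t).\tag{6}$$
We use the same definition of $H_t$ for convex blocks.

*Step 2: it suffices to exclude jumps.* Consider the map
$$\prod_j\mathcal G_j\to\prod_j\mathbb E_j,\qquad (H_j,x_j)_j\mapsto\big(H_j+\nabla_jf(x)\big)_j.\tag{7}$$
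Its domain has dimension at most $n$, so its fiber over almost every $T$ is finite. Every point $x$ arising in that fiber is stationary.

Suppose that no limit chain of a run has a jump. Then $\|x^t-x^{t-1}\|\to0$, and every accumulation point arises in the fiber over $T$. A bounded sequence with vanishing steps and finitely many accumulation points converges.

*Step 3: counting over one sweep.* Let $\nu_t$ be $1$ at a jump and $0$ otherwise. Fix the values of $\nu$ on $m$ consecutive steps $t+1,\dots,t+m$, and record the following data:

- At the first step, record $H_{t+1}$ and the new value of the block.
- At the last step, record $H_{t+m}$ and the old value of the block.
- At each interior step $s$, record $H_s$ and both values of the block.

A step without a jump contributes a point of $\mathcal G_j$. A jump contributes a point of $\mathcal G_j'$ at either end, and a point of $\mathcal J_j$ in the interior.

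These data determine $\bar x^{t+1},\dots,\bar x^{t+m-1}$. By (6), they determine all of $T$ through a semialgebraic map. There are finitely many patterns and starting blocks, and we discard every image of dimension less than $n$. By (2), for almost every $T$, every limit chain satisfies
$$\nu_{t+1}+\nu_{t+m}\le\sum_{\substack{t+1<s<t+m\\ \nu_s=1}}\operatorname{ex}(K_{s\bmod m})\qquad\text{for all }t.\tag{8}$$

In cases 1 and 2, the right side is nonpositive, so there is no jump. In case 3, inequality (8) implies $\nu_{t+1}+\nu_{t+3}\le\nu_{t+2}$. One jump would force all later steps to be jumps, and then $2\le1$. This proves the first three cases.

*Step 4: differentials for five complex lines.* In case 4, let $\Bbbk$ be a finitely generated field over which $\nabla f$ is defined. Almost every $T$ has algebraically independent coordinates over $\Bbbk$, and we fix such a $T$. By adding blocks on which $f$ does not depend, with further independent perturbations, we may assume that $m=5$.

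Identify traceless Hermitian $2\times2$ matrices with $\mathbb R^3$. A block is then a unit vector, and a matrix is tied exactly when its traceless part vanishes. Let $z_t$ be the value of block $t\bmod5$ after step $t$ of a limit chain. Let $\tau_t$ be the traceless part of $T_{t\bmod5}$. In $\Omega_{\mathbb R/\Bbbk}$, define
$$V_t=\operatorname{span}(d\tau_t),\quad Z_t=\operatorname{span}(dz_t),\quad X_t=Z_{t-4}+\dots+Z_t,\quad \Phi_t=\{w\cdot d\tau_t:w\perp z_t\}.$$
The spaces $V_0,\dots,V_4$ are independent and three-dimensional, and $V_{t+5}=V_t$. Also $\dim\Phi_t=2$, $\dim Z_t\le2$ and $\dim X_t\le10$.

The traceless part of $H_t$ is a multiple of $z_t$, and it is zero at a jump. Differentiating (6) gives
$$V_t\subset X_{t-1}\cap X_t\ \text{ at a jump},\qquad \Phi_t\subset X_{t-1}=X_t\ \text{ otherwise}.\tag{9}$$
These relations are symmetric under reversal of time.

We need one dimension inequality. Suppose that $q$ of the steps $s+1,\dots,s+5$ are jumps, and let $P$ be the sum of the $Z_u$ over the remaining steps. Then $\dim P\le10-2q$, and both $X_s/P$ and $X_{s+5}/P$ have dimension at most $2q$. Therefore
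$$\dim\big((X_s\cap X_{s+5})/P\big)\le10+2q-\dim(X_s+X_{s+5}).$$
It follows that every subspace $Y\subset X_s\cap X_{s+5}$ satisfies
$$\dim(Y\cap P)\ge\dim Y+\dim(X_s+X_{s+5})-10-2q.\tag{10}$$
Note also that $X_s+X_{s+5}$ contains every intermediate $X_u$.

*Step 5: excluding long gaps.* Suppose that the chain has a jump. If a jump at $t$ were followed by three non-jumps, then (9) would give $\dim X_t\ge3+4\cdot2>10$. Hence jumps occur indefinitely in both directions, with gaps of length at most three.

Two consecutive gaps cannot add up to four or six. Otherwise, the two states adjacent to the middle jump would together span three different spaces $V_j$ and a plane in each of the other two. This requires dimension $13$, whereas two states differing in one block span at most $12$.

A gap of length three must therefore lie between two gaps of length two. Shift time so that the corresponding jumps are $0,2,5,7$. Then
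$$X_2=V_0+V_2+\Phi_3+\Phi_4,\qquad \Phi_6=\Phi_1 .$$
Apply (10) with $s=0$ and $Y=V_0+V_2+\Phi_1$. It gives $\dim(Y\cap P)\ge8+12-14=6$. Since $\dim P\le6$ and $P\subset X_2$, we obtain $P=V_0+V_2$.

The window with $s=2$ has the same $P$, and there are two possibilities:

- If $8$ is a jump, take $Y=P+\Phi_3$ and use $\dim(X_2+X_7)\ge13$.
- Otherwise, neither $8$ nor $9$ is a jump. Take $Y=P+\Phi_3+\Phi_4$ and use $\dim(X_2+X_7)\ge12$.

Either way, (10) gives $\dim P\ge7$, a contradiction. Thus every non-jump has two jumps immediately before it and two immediately after it.

*Step 6: excluding the remaining patterns.* Suppose that $0$ is a non-jump. We use (10) with $s=-2$. We have $X_{-2}\supset V_3+V_4$, and $X_{-2}+X_3$ contains the $14$-dimensional space $\Phi_0+V_1+\dots+V_4$.

(a) Suppose that $3$ is a jump, so that $q=4$ and $P=Z_0$. If $4$ is a jump, take $Y=V_3+V_4$. Otherwise take $Y=V_3+\Phi_4$. In the latter case, $5$ is a jump, so $X_3\supset V_0$ and $\dim(X_{-2}+X_3)\ge15$. Both choices give $\dim(Y\cap Z_0)\ge2$. Hence $Z_0$ is a plane in $V_3+V_4$.

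(b) Suppose that $3$ is a non-jump, so that $q=3$ and $P=Z_0+Z_3$. Taking $Y=\Phi_3+V_4$ gives
$$\dim\big((Z_0+Z_3)\cap(V_3+V_4)\big)\ge3.\tag{11}$$

In both cases, $Z_0$ meets $V_3+V_4$ nontrivially. By time reversal, it also meets $V_1+V_2$ nontrivially, which rules out (a).

So $3$ is a non-jump, and the same conclusion shifted by three shows that $Z_3$ meets $V_6+V_7=V_1+V_2$ nontrivially. Then $Z_0+Z_3$ has dimension at most two modulo $V_1+V_2$. This contradicts (11).

Every step must therefore be a jump. Now (10), with $s=0$, $P=\{0\}$ and $Y=V_0+V_1$, gives $0\ge6+15-20$. This last contradiction proves case 4. ∎

The next theorem shows that the list (1) cannot be enlarged, and that five cannot be replaced by six in case 4.

**Theorem 2.** *Let $K$ be a Grassmann or Stiefel manifold not listed in (1), and let $m\ge6$. There is a polynomial $f$ of degree two, affine in each block, with the following property. For every sufficiently small $T$, exact cyclic minimization of $F_T$ on $K^m$ has a run in which every subproblem has a unique minimizer, the iterates do not converge, and no accumulation point is stationary.*

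*Proof.* It suffices to treat $m=6$, since further blocks can be given decoupled linear costs with unique minimizers. It also suffices to find a nonempty open set of suitable $T$, since one of its points can be absorbed into $f$. We construct cycles of ties, show that they persist, and then find runs that approach them.

*Step 1: the cost.* Use Lemma 1, and let $e_1,e_2,\dots$ be an orthonormal basis of $L$. Let $W$ be the reflection of $L$ that reverses $e_3$. Let $\ell$ be $\rho^{-1}$ times the orthogonal projection onto $L$. With $S_s=\sin(\pi s/6)$, define
$$f(x)=\rho\sum_{0\le i<j\le5}S_{j-i}\,\langle\ell(x_i),W\ell(x_j)\rangle .\tag{12}$$
Write $a_t$ for the value produced at step $t$, and read the indices of $T$ modulo six. Since $S_{6-s}=S_s$, the algorithm is
$$a_t\in\operatorname{Top}\Big(T_t-W\sum_{s=1}^5S_s\,\ell(a_{t-s})\Big).\tag{13}$$
The three-term recurrence of the sine gives
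$$\sigma(y):=\sum_{s=1}^5S_sy^s=\frac{y(1+y^6)}{2(1-\sqrt3\,y+y^2)}.\tag{14}$$
In particular, $\sigma$ has no zero among the sixth roots of unity. Convolution with $(S_s)$ is thus invertible on $6$-periodic sequences.

*Step 2: cycles of ties.* Split a $12$-periodic sequence in $L$ as $z_t=p_t+\delta_t$, with $p_{t+6}=p_t$ and $\delta_{t+6}=-\delta_t$. With $\omega=e^{-i\pi/6}$, put
$$\Psi(z)=\Big(p_0,\dots,p_5,\ \sum_{j=0}^5\omega^j\delta_j\Big)\in L^6\times(L\otimes\mathbb C).$$
The sequence $\omega^t\delta_t$ is $6$-periodic, so
$$\sum_{s=1}^5S_s\delta_{t-s}=\operatorname{Im}\Big(\omega^{-t}\sum_{j=0}^5\omega^j\delta_j\Big).\tag{15}$$
Suppose that all $z_t$ are unit vectors and that the last component of $\Psi(z)$ vanishes. Then $a_t=a_\circ+\rho z_t$ satisfies (13) for
$$T_t=H_\circ+W\sum_{s=1}^5S_sp_{t-s},\tag{16}$$
because the argument of $\operatorname{Top}$ is always $H_\circ$.

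We use the following family, indexed by a small angle $\alpha$:
$$\sqrt2\,\delta_t=\cos\tfrac{\pi t}2\,e_1+\sin\tfrac{\pi t}2\,e_2,$$
$$\sqrt2\,p_0=\cos\alpha\,e_3+\sin\alpha\,e_2,\qquad \sqrt2\,p_1=\cos\alpha\,e_3+\sin\alpha\,e_1,\qquad \sqrt2\,p_j=e_3\quad(2\le j\le5).$$
The resulting vectors $z_t^\alpha$ have unit length, and summing geometric series gives $\sum_j\omega^j\delta_j=0$. Let $T^\alpha$ be the perturbation (16).

For small $\alpha\ne0$, the restriction of $\Psi$ to $\mathbb S^{12}$ is a submersion at $z^\alpha$. Indeed, $z_j^\alpha\perp z_{j+6}^\alpha$, so their tangent spaces span $L$ and each $p_j$ can be varied freely. To first order, keeping $p_j$ fixed allows any variation $w_j\perp\{p_j,\delta_j\}$ of $\delta_j$. We must check that $(w_j)\mapsto\sum_j\omega^jw_j$ is onto $L\otimes\mathbb C$.

This is clear for coordinates beyond the third. In the first three coordinates, there are six real parameters:
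$$w_0=r_0(e_2-\tan\alpha\,e_3),\quad w_1=r_1(e_1-\tan\alpha\,e_3),$$
$$w_2=r_2e_2,\quad w_3=r_3e_1,\quad w_4=r_4e_2,\quad w_5=r_5e_1.$$
If the sum vanishes, its $e_3$ coordinate gives $r_0+\omega r_1=0$, so $r_0=r_1=0$. The other two coordinates then give $r_2=r_4=0$ and $r_3=r_5=0$. The map $\mathbb R^6\to\mathbb C^3$ is injective, and hence onto.

*Step 3: persistence.* Let $T$ be near $T^0$. By Lemma 1 and the implicit function theorem, for small $h\in L$ the equation $\eta(T_t-g)=h$ has a locally unique solution $g=\gamma_t(h)\in L$. It is smooth in $(T,h)$. For small real $\mu$ and $z\in\mathbb S$, set
$$b_t(\mu,z)=\chi\big(T_t-\gamma_t(\mu z),z\big).$$
Consider the recurrence
$$W\sum_{s=1}^5S_s\,\ell\big(b_{t-s}(\mu_{t-s},z_{t-s})\big)-\gamma_t(\mu_tz_t)=0.\tag{17}$$
By (3), any solution with small $\mu_t>0$ gives a run $a_t=b_t(\mu_t,z_t)$ whose subproblems have unique minimizers.

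At $T=T^\alpha$, we have $\ell(b_t(\mu,z))=z$ and $\gamma_t(h)=T_t^\alpha-H_\circ-h$. For general $T$, we seek a $12$-periodic solution with $\mu=0$. Put $\hat z_t=\ell(b_t(0,z_t))$. By (15), it suffices to have $\Psi(\hat z)=(p(T),0)$, where $p(T)$ is the unique $6$-periodic solution of $W\sum_sS_sp_{t-s}=\gamma_t(0)$.

This system depends smoothly on $T$. By Step 2, it is submersive in $z$ at $(T^\alpha,z^\alpha)$ for small $\alpha\ne0$. Therefore every $T$ near $T^\alpha$ has a periodic solution $(0,\bar z_t)$ of (17), with $\bar z$ near $z^\alpha$.

*Step 4: a decaying mode with positive gaps.* We first linearize (17) at the symmetric cycle $(T^0,z^0)$. The result is
$$W\sum_{s=1}^5S_s\xi_{t-s}+\mu_tz_t^0=0,\qquad \xi_t\perp z_t^0 .$$
Let $M(y)$ be its matrix polynomial, as in Lemma 2. Let $R$ be the rotation by $\pi/2$ in the plane of $e_1,e_2$. It commutes with $W$, and $z_t^0=R^tz_\circ$ with $z_\circ=(e_1+e_3)/\sqrt2$.

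The Fourier modes $\zeta^{-t}(R^t\xi,\mu)$, with $\zeta^{12}=1$, split $M(y)$ into the twelve maps
$$(\xi,\mu)\mapsto B(y\zeta)\xi+\mu z_\circ,\qquad z_\circ^T\xi=0,\qquad B(y)=W\sigma(yR^{-1}).$$
By (14), $B(y)$ is invertible for $|y|>1$. Up to sign, the map with $\zeta=1$ has determinant $\det B(y)\cdot z_\circ^TB(y)^{-1}z_\circ$. Moreover,
$$z_\circ^TB(y)^{-1}z_\circ=\frac1{4\sigma(iy)}+\frac1{4\sigma(-iy)}-\frac1{2\sigma(y)}=\frac{\sqrt3\,(1-\kappa(y))}{y^6-1},$$
where
$$\kappa(y)=\frac{y+y^{-1}-\sqrt3}{\sqrt3}\cdot\frac{y^6-1}{y^6+1}.$$

On $(1,\infty)$, the function $\kappa$ increases from $0$ to $\infty$ with positive derivative. Hence $1-\kappa$ has a simple zero $y_0>1$. No other Fourier mode is singular at $y_0$: the number $\kappa(-y_0)$ is negative, and $\kappa(y_0\zeta)$ is not real when $\zeta$ is not real.

Thus $\det M$ has a simple zero at $y_0$. Since $B(y_0)$ is invertible, the kernel vector can be normalized to have $\mu_t=1$ for every $t$.

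Now take $\alpha\ne0$ small and $T$ in a sufficiently small neighborhood of $T^\alpha$. The matrix polynomial of (17) at $(0,\bar z)$ is real and close to $M$. Its determinant has a simple real zero $y_*>1$, and the corresponding kernel vector still has all its $\mu$ components positive. Lemma 2, in local coordinates on $\mathbb R\times\mathbb S$, gives a solution of (17) with
$$\mu_t>0,\qquad \mu_t\to0,\qquad \|z_t-\bar z_t\|\to0 .$$
The associated run has unique minimizers and approaches a nonconstant cycle.

*Step 5: non-stationarity.* Consider the symmetric cycle just after step $t$. Before this step, the ambient gradient of $F_{T^0}$ in block $t-1$ was $-H_\circ$. After it, this gradient is
$$-H_\circ+S_1W(z_t^0-z_{t-6}^0)=-H_\circ+\delta_t .$$
The vector $\delta_t$ is orthogonal to $z_{t-1}^0$, so it is tangent to $K$ at $a_\circ+\rho z_{t-1}^0$. Since $H_\circ\perp L$, the derivative of the cost in this direction is $\|\delta_t\|^2=1/2$.

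The Riemannian gradient is therefore nonzero at all twelve states. By continuity, it remains nonzero on the nearby cycles of Step 4 when $\alpha$ and the neighborhood are small enough. ∎

Theorem 2 is consistent with results that assume uniqueness at every feasible point. Its subproblems have unique minimizers along the run, but not in the limit.

**Corollary 1.** *Let $K$ be a real or complex Grassmann or Stiefel manifold. The following statements are equivalent:*

- *For every $m$ and every $f$ satisfying (A1)–(A2) on $K^m$, almost every $T$ makes all runs converge.*
- *$K$ belongs to the list (1).*

*For $K=\mathrm{Gr}_{\mathbb C}(2,1)$ and fixed $m$, the convergence statement holds if and only if $m\le5$.*

*Proof.* Combine Theorems 1 and 2. ∎

**Corollary 2.** *In any case of Theorem 1, suppose that all blocks are manifold blocks and that $f$ is $C^2$. Then, for almost every $T$, every run converges R-linearly.*

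*Proof.* Replacing one factor $\mathcal G_j$ by $\mathcal G_j'$ in (7) gives an image of dimension less than $n$. Hence, for almost every $T$, no block is tied at the limit $\bar x$ of any run. The Riemannian gradient of $F_T$ depends surjectively on $T$. By parametric transversality, all critical points are nondegenerate for almost every $T$.

For $b\in\operatorname{Top}(H)$ and $a\in K_j$, we have $\langle H,b-a\rangle\ge\frac\beta2\|b-a\|^2$. Here $\beta=\lambda_D(H)-\lambda_{D+1}(H)$ on a Grassmannian, and $\beta$ is the least singular value of $H$ on a Stiefel manifold. These numbers are bounded away from zero near $\bar x$.

Let $\Delta_k=\|x^{(k+1)m}-x^{km}\|$ and $r_k=F_T(x^{km})-F_T(\bar x)$. For large $k$ and suitable positive constants,
$$r_k-r_{k+1}\ge c_1\Delta_k^2,\qquad r_{k+1}\le c_2\|\operatorname{grad}F_T(x^{(k+1)m})\|^2\le c_3\Delta_k^2 .$$
The first inequality follows from majorization and the preceding bound. The second follows from nondegeneracy. The third follows from optimality in (5) and the Lipschitz continuity of $\nabla f$. Thus $r_k$ and $\Delta_k$ decay geometrically, and so does $\|x^t-\bar x\|$. ∎

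**Example 1.** Multilinear PCA of a real tensor $Y$ with sparse outliers $C$ minimizes
$$\tfrac12\big\langle Y-C,\ (I-P_0\otimes\dots\otimes P_{m-2})(Y-C)\big\rangle+\lambda\|C\|_1$$
over projectors $P_j$ of prescribed ranks and over $C$, with $\lambda>0$. The smooth term is a polynomial that is affine in each $P_j$, and its Hessian in $C$ is at most $I$. Exact eigenvector updates of the projectors, followed by a soft-thresholded gradient step of length one in $C$, satisfy (A1)–(A3). All runs are bounded when the entries of the perturbation of $C$ are smaller than $\lambda$ in absolute value.

By Theorem 1, one arbitrarily small random perturbation with a density makes all runs converge with probability one. This holds for every $Y$, with no hypothesis on its singular values.

## IV. Conclusions

For semialgebraic $C^1$ costs that are concave in each manifold block, we have identified the Grassmann and Stiefel manifolds on which a generic linear perturbation guarantees convergence of block MM with any number of blocks. They are exactly those of nonpositive excess. On real Grassmannians, the perturbation replaces the uniqueness, spectral gap and geodesic quasiconvexity hypotheses. On complex Grassmannians, it cannot do so once six blocks interact.

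Two questions remain open here. The cases of four and five blocks are undecided for complex Grassmannians other than $\mathrm{Gr}_{\mathbb C}(2,1)$. We also do not claim that the cycles of Theorem 2 attract a set of initializations of positive measure, so a random perturbation combined with a random initialization might still ensure convergence.
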